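# THE DISTANCE TO A LINEARLY REGULAR REVERSE CONVEX FEASIBLE SET: WHEN IS IT D.C.?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed convex set and $S$ an open convex set in a Banach space $X$, with $C$ and $X\setminus S$ linearly regular at a common point. We ask whether the distance to $C\setminus S$ must be a difference of convex functions near that point. The answer is yes for every norm if $\dim X\le2$, and no for every norm if $\dim X\ge4$. In dimension three it is yes for $C^3$ norms with positively curved unit sphere, and no for polyhedral norms.

*Mathematics Subject Classification:* Primary 90C26; Secondary 26B25, 49J52.

*Key words:* D.C. function, Distance function, Exact penalty, Linear regularity, Reverse convex constraint.

## 1. Introduction

The distance $d_F$ to the feasible set $F$ is the basic exact penalty of nonsmooth optimization [2]. For problems with D.C. data, it is natural to ask whether this penalty is again D.C. Asplund [1] observed that $d_F^2$ is D.C. for every closed set in a Euclidean space, although $d_F$ need not be. The oriented distance of Hiriart-Urruty [5] shows that the distance to the complement of an open convex set is D.C. for any norm. Le Thi, Pham Dinh and Ngai [6] obtained D.C. penalties from error bounds.

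The closest work is that of Pokorný and Zajíček. In the Euclidean plane, they proved that $d_F$ is D.C. for graphs of D.C. functions [8] and for WDC sets [9], and then characterized all sets with D.C. distance [10]. In higher-dimensional Euclidean spaces, [8] covers sets of positive reach, their boundaries, and the closures of their complements.

We consider the feasible set $F=C\setminus S$ of the problem

$$(P_1)\qquad\begin{cases}Y^+-\text{Minimize } f(x)-g(x)\\ \text{subject to: } x\in C,\quad x\in X\setminus S,\end{cases}$$

where $f,g$ are cone-convex, $C$ is closed and convex, and $S$ is open and convex. Gadhi and Metrane [3] derive their necessary conditions under a vector D.C. constraint by passing to $(P_1)$. They penalize with $d_F$ and assume, at the solution $\bar x\in F$, the linear regularity condition

$$d_F(x)\le k\,[\,d_C(x)+d_{X\setminus S}(x)\,]\quad\text{for some }k>0\text{ and all }x\text{ near }\bar x. \tag{R}$$

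The right-hand side is D.C., so (R) places $d_F$ between two positive multiples of a D.C. function. *Does it make $d_F$ itself D.C. near $\bar x$?* This question does not seem to have been raised. We answer it as follows.

- If $\dim X\le 2$, it does, for every norm.
- If $\dim X=3$, it does when the norm is $C^3$ off the origin with positively curved unit sphere. Every polyhedral norm admits a counterexample.
- If $4\le\dim X\le\infty$, every norm admits a counterexample.

The positive results need neither smoothness nor transversality of $C$ and $S$. In dimension three, we show that (R) confines the edge of $F$ to finitely many D.C. arcs, and we then study a weighted distance to such an arc. For this we adapt the polygonal approximation method of [8] to space curves, weights and non-Euclidean norms.

Section 2 collects definitions and tools. Section 3 gives necessary conditions on $X$ for a positive answer, and Section 4 gives sufficient ones.

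## 2. Preliminaries

Throughout, $(X,\|\cdot\|)$ is a real Banach space with dual norm $\|\cdot\|_*$. The set $C\subset X$ is closed and convex, $S\subset X$ is open and convex, and $\bar x\in F=C\setminus S$. Distances $d_A$ refer to $\|\cdot\|$. When coordinates have been chosen, $|\cdot|$ is the Euclidean norm.

**Definition 2.1.** A real function on an open convex set is *D.C.* if it is the difference of two continuous convex functions. The space $X$ has *property (D)* if, whenever $C,S,\bar x$ satisfy (R), the function $d_F$ is D.C. on some open ball about $\bar x$.

**Proposition 2.1** [5]. *If $\emptyset\ne S\neq X$, the function $\Delta_S=d_S-d_{X\setminus S}$ is convex and Lipschitz.*

Consequently $\psi=k\,[d_C+d_{X\setminus S}]$ is D.C. on $X$. It is nonnegative and vanishes on $F$.

**Proposition 2.2** [4]. *In finite dimensions, a composition of everywhere defined mappings with D.C. components has D.C. components.*

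We say that $\varphi$ *touches* $u$ at $x$ if $\varphi(x)=u(x)$ and $\varphi\ge u$ near $x$. The next lemma is a variant of the mixing lemmas in [8, 11].

**Lemma 2.3.** *Let $u$ be continuous on an open convex set $U$, and let $\mathcal F$ be a finite family of D.C. functions on $U$. If $u$ is touched at each point by an affine function or by a member of $\mathcal F$, then $u$ is D.C.*

*Proof.* Choose a continuous convex $\Phi$ such that $\varphi-\Phi$ is concave for all $\varphi\in\mathcal F$. Suppose $u-\Phi$ is not concave. On some segment, parametrized by $\sigma\in[0,1]$, it vanishes at the ends and takes a negative value, after subtraction of an affine function. Add $\varepsilon\sigma(1-\sigma)$ with $\varepsilon>0$ small. The result has an interior minimum. Replacing $u$ by a function touching it there gives a strictly concave function with an interior local minimum, which is impossible. □

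**Lemma 2.4.** *Let $S=\{h<0\}$ with $h$ continuous and convex. Suppose that $v\in X$ satisfies $C+\mathbb R_+v\subset C$ and $h(x+rv)\ge h(x)+r$ for all $x\in X$, $r\ge0$. Then (R) holds at every point of $F$.*

*Proof.* Let $h$ be $L$-Lipschitz near $\bar x$. If $y\in C$ and $y'\notin S$ are near $\bar x$, then $h(y)\ge-L\|y-y'\|$, so $y+L\|y-y'\|v\in F$. Hence

$$d_F(x)\le(1+L\|v\|)(\|x-y\|+\|x-y'\|).$$

For $x$ close to $\bar x$, such points $y,y'$ suffice to compute $d_C(x)$ and $d_{X\setminus S}(x)$. □

## 3. Necessary conditions

Give $\mathbb R^4$ an arbitrary norm and put $\pi x=(x_3,x_4)$. We begin with the auxiliary problem

$$(Q_s)\qquad\text{Maximize } 2sz_1+z_2\quad\text{subject to: } \|z\|\le t,\quad \pi z=(\beta,\beta^2).$$

**Lemma 3.1.** *There is $A\ge1$, depending only on the norm, with the following property. If $t>0$ and $\|(0,0,\beta,\beta^2)\|\le t/2$, there are Borel mappings $z,\xi:[0,1]\to\mathbb R^4$ such that*

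$$\pi z(s)=(\beta,\beta^2),\quad \|z(s)\|=t,\quad (\xi_1(s),\xi_2(s))=(2s,1),\quad \langle\xi(s),z(s)\rangle=t\|\xi(s)\|_*, \tag{3.1}$$

*and $|z|\le At$, $|\xi|\le A$, $\|\xi\|_*\le A$. Moreover, $z_1$ is nondecreasing and*

$$\langle\xi(s'),z(s)-z(s')\rangle\ge-2(s'-s)(z_1(s')-z_1(s)). \tag{3.2}$$

*Proof.* The plane $\pi z=(\beta,\beta^2)$ meets the interior of the ball. Thus a solution of $(Q_s)$ has a Lagrange multiplier for the equality constraint, and this gives a pair satisfying (3.1). For any such pair,

$$t\|\xi\|_*\le 2sz_1+z_2+\tfrac t2\|\xi\|_*,$$

so the bounds follow from equivalence of norms. The triples $(s,z,\xi)$ satisfying (3.1) form a compact set, so a Borel selection exists.

Since $\langle\xi(s),z(s)-z(s')\rangle\ge0$ and $\pi(z(s)-z(s'))=0$, we get (3.2). Its left side is nonpositive, which gives the monotonicity. □

For the parabola $\omega(\sigma)=(\sigma,-\sigma^2,0,0)$, (3.1) gives

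$$\langle\xi(s),\omega(\sigma)\rangle=s^2-(\sigma-s)^2. \tag{3.3}$$

We shall make $d_F$ oscillate along $\omega$.

**Theorem 3.2.** *If $X$ has property (D), then $\dim X\le3$.*

*Proof.* We first construct a counterexample in $\mathbb R^4$ with an arbitrary norm.

*Step 1: the vertices.* For each $n\ge1$ we construct a finite *block* of points. Omitting the index $n$ where possible, put

$$\ell=4^{-n},\qquad I=[\ell,2\ell],\qquad M=8^n,\qquad t=\frac{\ell}{40AM}.$$

Thus $At\le\ell^2/40$. Choose distinct $\beta_0,\dots,\beta_{M-1}\in[0,1]$ small enough for Lemma 3.1, with corresponding mappings $z^j,\xi^j$. We call $j$ a *row*. Set

$$\kappa=\min\Big\{\ell^2/5,\ \min_{j\ne j'}(\beta_j-\beta_{j'})^2\Big\}.$$

For $\delta>0$ put $\rho=M\delta/4$ and $\varepsilon=M\delta^2/(200A)$. We take $\delta$ so small that $M\delta\le\kappa$ and $\varepsilon\le t$. Let $G_j$ be the set of $s\in I$ satisfying

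$$|z_1^j(s')-z_1^j(s)|\le|s'-s|/M\quad\text{for all }s'\in[0,1], \tag{3.4}$$

$$|\xi^j(s\pm\rho)-\xi^j(s)|\le\kappa. \tag{3.5}$$

The points violating (3.4) are covered by closed intervals $J$ on which $z_1^j$ increases by more than $|J|/M$. Its total increase is at most $2At$. By the Vitali covering lemma, these points have measure at most $10AtM=\ell/4$. By continuity of translations in $L^1$, the points of $I$ violating (3.5) also have measure at most $\ell/4$ when $\delta$ is small. Fix such a $\delta$ for all $M$ rows. Then $|G_j|\ge\ell/2$ for every $j$.

Consider the grid $s_i=\sigma+i\delta$, $i\in\mathbb Z$, and retain $i$ if $s_i\in G_j$ for $j=i\bmod M$. Averaged over $\sigma\in[0,M\delta)$, the number of retained indices is

$$\frac1{M\delta}\sum_j|G_j|\ge\frac\ell{2\delta}.$$

Fix $\sigma$ for which at least $\ell/(2\delta)$ indices are retained. Each of them gives a *vertex* $p=\omega(s_i)+z^j(s_i)$. We attach to it the data

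$$s_p=s_i,\quad\beta_p=\beta_j,\quad t_p=t,\quad\xi_p=\xi^j(s_i),\quad\zeta_p=\xi_p+4A(0,0,2\beta_p,-1).$$

*Step 2: the sets.* Let $\mathcal V$ be the set of vertices of all blocks. It lies in the Euclidean unit ball and accumulates at $0$. Put $v=(0,1,0,1/(2A))$ and

$$C=\overline{\operatorname{conv}}\,\mathcal V+\mathbb R_+v,\qquad h(y)=\sup_{p\in\mathcal V}\langle\zeta_p+5\xi_p,y-p\rangle,\qquad S=\{h<0\}.$$

The set $C$ is closed and convex, and $h$ is convex and Lipschitz. Since $\frac12\le\langle\xi_p,v\rangle\le\frac32$ and $\langle\zeta_p-\xi_p,v\rangle=-2$,

$$\langle\zeta_p,v\rangle\le-\tfrac12,\qquad\langle\zeta_p+5\xi_p,v\rangle\ge1. \tag{3.6}$$

Every vertex belongs to $F$, hence so does $\bar x=0$. Lemma 2.4 gives (R).

*Step 3: sharpness of the vertices.* We claim that for $p$ in block $n$ and $y\in C$,

$$\max\{M\delta|y_1-p_1|,\ \kappa|\pi(y-p)|\}\le2\langle\zeta_p,p-y\rangle. \tag{3.7}$$

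The solutions $y$ of (3.7) form a closed convex cone with apex $p$. By (3.6), it contains $p+v$. So it suffices to consider a vertex $y=q\ne p$. By (3.1) and (3.3),

$$\langle\zeta_p,p-q\rangle\ge(s_p-s_q)^2+\|\xi_p\|_*(t_p-t_q)+4A(\beta_p-\beta_q)^2.$$

If $q$ is in a block $n'\neq n$, then $|s_p-s_q|\ge\frac12\max(\ell_n,\ell_{n'})$ and $At_q\le\ell_{n'}^2/40$. The right side is then at least $\ell_n^2/5\ge\kappa$. It is also at least $\kappa$ if $q$ is in another row of block $n$. In both cases (3.7) follows from $|p-q|\le2$ and $M\delta\le\kappa$.

If $q$ is in the same block and row as $p$, then $\pi(q-p)=0$ and $|s_p-s_q|\ge M\delta$. By (3.4), $|p_1-q_1|\le2|s_p-s_q|$, and (3.7) follows again.

*Step 4: the oscillation.* Put $u=d_F\circ\omega$. We claim that for each retained index $i$ of block $n$,

$$u(s_i)\le t,\qquad u(s_i\pm\delta/2)\ge t+\varepsilon. \tag{3.8}$$

The first inequality holds because $\mathcal V\subset F$. For the second, let $s=s_i\pm\delta/2$ and suppose that $y\in F$ satisfies $\|y-\omega(s)\|\le t+\varepsilon$. As $h(y)\ge0$, some vertex $p$ satisfies

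$$\langle\zeta_p,y-p\rangle+5\langle\xi_p,y-p\rangle>-\varepsilon. \tag{3.9}$$

The first term is nonpositive by Step 3. Using (3.1) and (3.3), we obtain

$$-\varepsilon<\langle\xi_p,y-p\rangle\le\|\xi_p\|_*(t+\varepsilon-t_p)-(s-s_p)^2. \tag{3.10}$$

If $p$ were in another block, we would have $|s-s_p|\ge(\ell-\delta)/2\ge9\ell/20$. The right side of (3.10) would then be at most $\ell^2/20-\ell^2/5<-\varepsilon$. So $p$ is in block $n$, say in row $j$, and $|s-s_p|\ge\delta/2$.

Now (3.10) gives $\langle\xi_p,y-p\rangle\le A\varepsilon$, and (3.9) gives $\langle\zeta_p,p-y\rangle\le6A\varepsilon$. By (3.7),

$$M\delta|y_1-p_1|\le12A\varepsilon,\qquad\kappa|\pi(y-p)|\le12A\varepsilon. \tag{3.11}$$

Choose $s'=s_p\pm\rho$ so that $s_p$ lies between $s$ and $s'$. Write $\xi'=\xi^j(s')$ and $z'=z^j(s')$. By (3.1),

$$A\varepsilon\ge\langle\xi',y-\omega(s)-z'\rangle=\langle\xi',y-p\rangle+\langle\xi',\omega(s_p)-\omega(s)\rangle+\langle\xi',z^j(s_p)-z'\rangle.$$

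We bound the three terms from below.

- The first two coordinates of $\xi'-\xi_p$ are $\pm2\rho$ and $0$. By (3.5), (3.10) and (3.11), the first term is at least $-\varepsilon-2\rho|y_1-p_1|-\kappa|\pi(y-p)|\ge-19A\varepsilon$.
- By (3.3), the second equals $(s-s')^2-\rho^2\ge\rho\delta=M\delta^2/4$.
- By (3.2) and (3.4), the third is at least $-2\rho^2/M=-M\delta^2/8$.

Thus $20A\varepsilon\ge M\delta^2/8$, contrary to the definition of $\varepsilon$. This proves (3.8).

*Step 5: conclusion.* Summing over the retained indices of block $n$ gives

$$\sum_i\frac{u(s_i+\delta/2)-2u(s_i)+u(s_i-\delta/2)}{\delta/2}\ge\frac{\ell}{2\delta}\cdot\frac{4\varepsilon}{\delta}=\frac{2^n}{100A}. \tag{3.12}$$

Suppose that $d_F=f_1-f_2$ near $0$, with $f_1,f_2$ convex and $L$-Lipschitz for $|\cdot|$. The functions $g_m(s)=f_m(\omega(s))+Ls^2$ are then convex and Lipschitz near $0$, and $u=g_1-g_2$. The intervals $[s_i-\delta/2,s_i+\delta/2]$ do not overlap. Hence, for large $n$, the left side of (3.12) is at most twice the Lipschitz constant of $g_1$. This is a contradiction.

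Finally, let $\dim X\ge4$ be arbitrary. Carry out the construction in a four-dimensional subspace $X_0$ with the induced norm, and let $T$ be a bounded projection onto $X_0$. Keep $C$ and replace $h$ by $h\circ T$. The set $F$ is unchanged, Lemma 2.4 still applies, and $d_F|_{X_0}$ is not D.C. near $0$. □

In dimension three there is a further obstruction.

**Theorem 3.3.** *Let $\dim X=3$. If $X$ has property (D), then the midpoint of every nondegenerate segment in the unit sphere has a unique norming functional. In particular, the norm is not polyhedral.*

*Proof.* Suppose such a midpoint has distinct norming functionals $\xi,\xi'$. Both equal $1$ on the segment. Choose coordinates in which they are $x_3\pm x_2$ and the segment is $[-1,1]\times\{(0,1)\}$. Then

$$\|x\|\ge x_3+|x_2|,\qquad\|(x_1,0,t)\|=t\quad\text{for }|x_1|\le t.$$

Put

$$P=\overline{\operatorname{conv}}\{(2^j,4^j):j\in\mathbb Z\},\qquad C=P\times\mathbb R,\qquad S=\{x_1^2-x_2+x_3<0\}.$$

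Lemma 2.4, with $v=(0,0,1)$, gives (R) at $0$. Moreover, for $t>0$,

$$\varphi(\sigma):=d_F(0,\sigma,-t)-t\ \ge\ m(\sigma):=\min_{(a,b)\in P}\big(|b-\sigma|+b-a^2\big).$$

On $P$ we have $a\ge0$, $b\ge a^2$ and $b\ge3a-2$. Hence the minimum is attained and $m\ge0$. Also $m(2)>0$, because $(\pm\sqrt2,2)\notin P$. The invariance of $P$ under $(a,b)\mapsto(2a,4b)$ gives $m(4\sigma)=4m(\sigma)$.

The points $0$ and $(2^{-j},4^{-j},0)$ lie in $F$. Thus, for large $j$,

$$\varphi(0)=\varphi(4^{-j})=0,\qquad\varphi(2\cdot4^{-j})\ge4^{-j}m(2).$$

So $\varphi$ has no right derivative at $0$. Since $t>0$ is arbitrary, $d_F$ is not D.C. on any ball about $0$. □

**Remark 3.1.** The same polygon shows that (R) cannot be omitted in a normed plane. For $C=P$ and $S=\{x_2>x_1^2\}$, the set $F$ consists of $0$ and the points $(2^j,4^j)$. The function $s\mapsto d_F(s,0)$ has no right derivative at $0$.

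## 4. Sufficient conditions

In this section $X$ is finite-dimensional. We call the closed set

$$E=\overline{S\cap\operatorname{bd}C}\setminus S\subset F$$

the *edge* of $F$. The first lemma shows that only the edge can prevent $d_F$ from being D.C. under (R).

**Lemma 4.1.** *Let $x\notin F$. Then $d_F=d_C$ near $x$, or an affine function touches $d_F$ at $x$, or some nearest point to $x$ in $F$ belongs to $E$.*

*Proof.* Put $r=d_F(x)$ and assume that the last alternative fails.

Suppose first that $d_C(x)=r$. The nearest points to $x$ in $C$ form a compact convex set $\Pi\subset\operatorname{bd}C$, which meets $F$ and misses $E$. The set $\Pi\cap S=\Pi\cap\overline{S\cap\operatorname{bd}C}$ is a proper open and closed subset of $\Pi$, so it is empty. By compactness, the nearest points in $C$ to any $x'$ close to $x$ also avoid $\overline{S\cap\operatorname{bd}C}$. They lie in $\operatorname{bd}C$, hence in $F$. Therefore $d_F(x')=d_C(x')$.

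Suppose now that $d_C(x)<r$. Let $B$ be the open ball with centre $x$ and radius $r$, and let $y\in F$ be nearest to $x$. Then $\emptyset\ne B\cap C\subset S$, and $y\in\overline{B\cap C}$ by convexity. As $y\notin E$, some open ball $V$ about $y$ misses $S\cap\operatorname{bd}C$. The convex sets $V\cap S$ and $V\cap B$ meet $C$ and miss $\operatorname{bd}C$, so they lie in $C$. Consequently

$$V\cap B\subset S,\qquad V\cap\operatorname{bd}S\subset F.$$

Choose $\xi$ with $\|\xi\|_*=1$ and $\langle\xi,\cdot-y\rangle<0$ on $S$. This inequality holds on $V\cap B$, hence on $B$. Thus $\langle\xi,y-x\rangle=r$.

Put $\nu=(y-x)/r$ and fix $r_0\in(0,r)$ with $x+r_0\nu\in V$. For $x'$ near $x$, the number $r'=\langle\xi,y-x'\rangle$ exceeds $r_0$, and

$$x'+r_0\nu\in V\cap S,\qquad x'+r'\nu\in V\setminus S.$$

The segment joining these points meets $V\cap\operatorname{bd}S\subset F$. Hence $d_F(x')\le\langle\xi,y-x'\rangle$, with equality at $x'=x$. □

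When $\dim X=3$, a *D.C. arc* is a mapping which, in some linear coordinates, has the form $\Gamma(s)=(s,\gamma_2(s),\gamma_3(s))$, $s\in[a,b]$, with $\gamma_2,\gamma_3$ D.C. on $\mathbb R$. We allow $a=b$. The next proof uses Zajíček's description of the singular points of a convex function [12], in the finite form found in [7] and applied in [8, Proposition 4.7].

**Lemma 4.2.** *Assume (R). If $\dim X\le2$, then $E$ is finite near $\bar x$. If $\dim X=3$, then near $\bar x$ the set $E$ is covered by finitely many D.C. arcs, which can be taken inside any prescribed neighborhood of $\bar x$.*

*Proof.* We may assume that $\bar x=0\in E$ and $n=\dim X\ge2$.

If $\operatorname{int}C=\emptyset$, then $E$ lies in the relative boundary of $S\cap\operatorname{aff}C$. This boundary has at most two points, or else $n=3$ and it is locally the graph of a convex function in a plane. The assertion follows.

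Otherwise $S$ meets $\operatorname{int}C$. Choose coordinates $(y,z)\in\mathbb R^{n-1}\times\mathbb R$ with $(0,1)\in S\cap\operatorname{int}C$. Near $0$,

$$C=\{z\ge g_1(y)\},\qquad S=\{z>g_2(y)\},$$

where $g_1,g_2$ are convex and Lipschitz on $\mathbb R^{n-1}$ and vanish at $0$. Put

$$Z=\{g_1\le g_2\},\qquad G=\max(g_1,g_2)=g_2+(g_1-g_2)^+.$$

Near $0$, the set $E$ is the graph of $G$ over $\operatorname{bd}Z$, and $F$ projects into $Z$. Applying (R) at $(y,g_1(y))$ gives $c>0$ such that

$$(g_1-g_2)^+(y)\ge c\min_{y'\in Z}|y-y'|\quad\text{for }y\text{ near }0.$$

Let $y^*\in Z$ be a Euclidean nearest point to such a point $y\notin Z$, and put $\nu=(y-y^*)/|y-y^*|$. For small $\tau>0$, the last inequality and the convexity of $g_2$ yield

$$G(y^*+\tau\nu)+G(y^*-\tau\nu)-2G(y^*)\ge c\tau.$$

Hence $\operatorname{diam}\partial G(y^*)\ge c$. Near $0$, these points $y^*$ are dense in $\operatorname{bd}Z$. Since $\partial G$ is bounded and has closed graph, $\operatorname{diam}\partial G\ge c$ on $\operatorname{bd}Z$ near $0$. For $n=2$, only finitely many points have this property.

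For $n=3$, take $y\in\operatorname{bd}Z$ near $0$. One coordinate projection of $\partial G(y)$, say the second, contains two consecutive multiples $\alpha<\alpha'$ of $c/4$. Only finitely many such pairs can occur. The function

$$G_\alpha(s)=\min_{|\tau|\le1}\,[G(s,\tau)-\alpha\tau]$$

is convex, and at $s=y_1$ the minimum is attained at $\tau=y_2$. The same holds for $\alpha'$. Therefore

$$y_2=\frac{G_\alpha(y_1)-G_{\alpha'}(y_1)}{\alpha'-\alpha},\qquad G(y)=G_\alpha(y_1)+\alpha y_2.$$

So $(y,G(y))$ lies on one of finitely many D.C. arcs. Discard the arcs that miss $0$ and shorten the others. □

The arcs may leave $F$ and return infinitely often, so the distance to them need not majorize $d_F$. We compensate with a weight $w$ and consider the value of the intermediate problem

$$u(x)=\min_{a\le s\le b}\big[\|x-\Gamma(s)\|+w(s)\big]. \tag{4.1}$$

Call the norm $N=\|\cdot\|$ *regular* if it is $C^3$ off the origin and $\ker D^2N(z)=\mathbb Rz$ for all $z\ne0$. The second condition says that the unit sphere is positively curved. Euclidean norms are regular.

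**Proposition 4.3.** *Let $\dim X=3$ and let the norm be regular. Let $\Gamma$ be a D.C. arc and, in its coordinates, choose $\mu>0$ with $2\mu|x_1|\le\|x\|$ for all $x$. If $w$ is D.C. on $\mathbb R$ and $\mu$-Lipschitz on $[a,b]$, then the function (4.1) is D.C. on $X$.*

*Proof.* We may assume $a<b$.

*Step 1: reduction to polygons.* Replace $\Gamma$ and $w$ by their piecewise affine interpolants at nodes $a=s_0<\dots<s_J=b$. Let $\tau_i$ and $m_i$ be their derivatives on $(s_i,s_{i+1})$. Put $v_i=\Gamma(s_i)$ and

$$\theta_0=\theta_J=1,\qquad\theta_i=|\tau_i-\tau_{i-1}|+|m_i-m_{i-1}|\quad(0<i<J).$$

Delete the nodes with $\theta_i=0$. We have $|m_i|\le\mu$. Since the original derivatives have bounded variation, $\max|\tau_i|$ and $\sum\theta_i$ are bounded independently of the partition. Below, $K$ denotes varying constants independent of the partition.

It suffices to find, for the polygonal data, a convex $K$-Lipschitz function $\Phi$ with $u-K\Phi$ concave. Indeed, the values (4.1) converge uniformly as the mesh tends to zero, and the Arzelà–Ascoli theorem applies to $\Phi-\Phi(0)$.

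*Step 2: the function $\Phi$.* Prolong the first and last segments to define $\Gamma$ on $\mathbb R$, keeping the minimum in (4.1) over $[a,b]$. For $z\ne0$ put

$$\lambda_i(z)=\langle\nabla N(z),\tau_i\rangle-m_i,\qquad \ell_i(z)=|z|\lambda_i(z).$$

The functions $\ell_i$ are positively homogeneous and $C^2$ off the origin, with derivatives uniformly bounded on the unit sphere. Their Hessians at $z$ annihilate $z$. So there is a constant $A$, independent of the partition, for which all $A|z|\pm\ell_i(z)$ are convex. Hence

$$\Psi_i(z)=\sqrt{\ell_i(z)^2+\theta_i^2|z|^2}+A|z|=\max_{\alpha^2+\beta^2\le1,\ \beta\ge0}\big[\alpha\ell_i(z)+(A+\beta\theta_i)|z|\big]$$

is convex and $K$-Lipschitz. Let $\Phi=\Phi_1+\Phi_2+\Phi_3$, where

$$\Phi_1(x)=|x-\Gamma(x_1)|+\sum_i\theta_i|x_1-s_i|,$$

$$\Phi_2(x)=\sum_i\theta_i|x-v_i|,\qquad\Phi_3(x)=\sum_{0<i<J}\theta_i\Psi_i(x-v_i).$$

All three are convex and $K$-Lipschitz. For the convexity of $\Phi_1$, write its first term as $\max_{|p|\le1}\langle p,x-\Gamma(x_1)\rangle$ and note that the slope of $\langle p,\Gamma\rangle$ jumps by at most $\theta_i$ at $s_i$.

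*Step 3: second derivatives.* By continuity, it suffices to prove concavity on lines that miss the prolonged polygon and have a direction $e$ with $e_1\ne0$. On such a line, $u$ is a minimum of functions with locally uniformly bounded second derivatives. Hence $u$ and $u-K\Phi$ are locally semiconcave there. It is thus enough to prove $u''\le K\Phi''$ almost everywhere, where primes denote derivatives along $e$.

Fix a point $x$ of the line at which $u$ has a second-order expansion and $x_1$ is not a node. Put $D_i=\det(e,\tau_i,x-v_i)$. Then

$$|D_i-D_{i-1}|=|\det(e,\tau_i-\tau_{i-1},x-v_i)|\le\theta_i|e\times(x-v_i)|. \tag{4.2}$$

Let $j$ be the index of the possibly prolonged segment containing $\Gamma(x_1)$. The vectors $x-\Gamma(x_1)$ and $e-e_1\tau_j$ have first coordinate $0$, while $\tau_j$ has first coordinate $1$. So the cross product of the first two has length $|D_j|$, and

$$\Phi_1''=\frac{D_j^2}{|x-\Gamma(x_1)|^3},\qquad\Phi_2''=\sum_i\theta_i\frac{|e\times(x-v_i)|^2}{|x-v_i|^3}. \tag{4.3}$$

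With $R=|z|$ and $q=(\ell_i^2+\theta_i^2R^2)^{1/2}$, we also have

$$\Psi_i''=\frac{\theta_i^2(R\ell_i'-\ell_iR')^2}{q^3}+\frac{\ell_i\ell_i''+\theta_i^2RR''}{q}+AR''.$$

The last two terms have a nonnegative sum by the choice of $A$. Since $R\ell_i'-\ell_iR'=R^2\lambda_i'$,

$$\Psi_i''(z)\ge\frac{\theta_i^2\,|z|\,\big(D^2N(z)[\tau_i,e]\big)^2}{(\lambda_i(z)^2+\theta_i^2)^{3/2}}. \tag{4.4}$$

*Step 4: the comparison.* Let $s$ attain the minimum in (4.1). Put $z=x-\Gamma(s)$, $r=|z|$ and $H=D^2N(z)$. Then $Hz=0$, and $H$ has norm at most $K/r$. Keeping $s$ fixed while $x$ moves gives

$$u''\le H[e,e]\le K|e\times z|^2/r^3. \tag{4.5}$$

If $s=s_i$ is an interior node, minimality gives $\lambda_i(z)\le0\le\lambda_{i-1}(z)$, and hence

$$|\lambda_i(z)|\le K\theta_i. \tag{4.6}$$

Fix $\theta_*\in(0,1]$, independent of the partition, such that the right side of (4.6) is at most $\mu/2$ when $\theta_i<\theta_*$. If $s$ is a node with $\theta_i\ge\theta_*$, then (4.3) and (4.5) give $u''\le K\Phi_2''$. This covers the endpoints.

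In all remaining cases, $s\in[s_i,s_{i+1})$ for some $i$ and $|\lambda_i(z)|\le\mu/2$, since $\lambda_i(z)=0$ when $s>s_i$. Therefore

$$|\langle\nabla N(z),\tau_i\rangle|\le\tfrac32\mu\le\tfrac34\|\tau_i\|.$$

Parallel vectors cannot satisfy this inequality. By compactness and regularity of the norm,

$$|\tau_i\times z|\ge r/K,\qquad H[\tau_i,\tau_i]\ge1/(Kr). \tag{4.7}$$

Set

$$Q=\min_{\alpha\in\mathbb R}H[e-\alpha\tau_i,e-\alpha\tau_i]=H[e,e]-\frac{H[\tau_i,e]^2}{H[\tau_i,\tau_i]}.$$

The Euclidean distance from $e$ to $\operatorname{span}(\tau_i,z)$ is $|D_i|/|\tau_i\times z|$. So (4.7) gives $Q\le KD_i^2/r^3$.

Since $|x_1-s|\le r$, we have $|x-\Gamma(\sigma)|\le Kr$ for every $\sigma$ between $s$ and $x_1$. Sum (4.2) over the nodes separating segments $i$ and $j$, and apply the Cauchy–Schwarz inequality and (4.3). This gives $D_i^2\le Kr^3(\Phi_1''+\Phi_2'')$, so

$$Q\le K(\Phi_1''+\Phi_2'').$$

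If $s>s_i$, we may move $s$ at any constant speed $\alpha$ while $x$ moves, and this gives $u''\le Q$. If $s=s_i$, then (4.4)–(4.7) give

$$u''\le Q+Kr\,H[\tau_i,e]^2\le Q+K\Phi_3''.$$

In both cases $u''\le K\Phi''$. □

**Theorem 4.4.** *Suppose that $\dim X\le2$, or that $\dim X=3$ and the norm is regular. Then $X$ has property (D).*

*Proof.* Assume (R). We apply Lemma 2.3 to $d_F$ on a small ball about $\bar x$. At points of $F$, the D.C. function $\psi$ touches $d_F$. Since $d_C$ is convex, Lemma 4.1 leaves only those $x$ that have a nearest point $y\in E$. Such a point satisfies $\|y-\bar x\|\le2\|x-\bar x\|$, so Lemma 4.2 applies to it.

If $\dim X\le2$, there are finitely many possible $y$, and the convex function $\|\cdot-y\|$ touches $d_F$ at $x$.

If $\dim X=3$, the points $y$ lie on finitely many D.C. arcs along which $d_F\le\psi$. For each such arc $\Gamma$, put $w=\psi\circ\Gamma\ge0$ and choose $\mu$ as in Proposition 4.3. By Proposition 2.2, $w$ is D.C., so its one-sided derivatives have bounded variation on the parameter interval. Divide that interval into finitely many closed pieces, in whose interiors these derivatives oscillate by at most $\mu$.

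If $w$ has no zero in the interior of a piece, only its endpoints can give points of $F$. These are handled as in dimension two.

If $w$ has an interior zero, then $w'_-\le0\le w'_+$ there, so $w$ is $\mu$-Lipschitz on the piece. The corresponding function $u$ in (4.1) is D.C. by Proposition 4.3. For every $x'\in X$ and every parameter $s$,

$$d_F(x')\le\|x'-\Gamma(s)\|+d_F(\Gamma(s))\le\|x'-\Gamma(s)\|+w(s).$$

Hence $u\ge d_F$. If the nearest point $y$ lies on this piece, then $\psi(y)=0$ gives $u(x)=d_F(x)$, so $u$ touches $d_F$ at $x$.

Only finitely many non-affine touching functions have been used. Lemma 2.3 completes the proof. □

Theorems 3.2, 3.3 and 4.4 together give the following classification.

**Corollary 4.5.** *A Banach space has property (D) for every equivalent norm if and only if its dimension is at most two. It has property (D) for some equivalent norm if and only if its dimension is at most three. A Hilbert space has property (D) if and only if its dimension is at most three.*

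**Remark 4.1.** We have not characterized the individual three-dimensional norms with property (D). The norms that satisfy the necessary condition of Theorem 3.3 but are not regular are left undecided.
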